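# The Price of Double Robustness When a Confounder's Measurement Error Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructed instrumental variables correct for an error-prone confounder without external data, but they need a correct outcome model. Related methods need a correct exposure model. We ask whether one estimator can be valid under either model, given a constant treatment effect and a single confounder measured with normal error of unknown variance. Our lower bounds apply near smooth laws with normal outcome residuals at which both models hold. Suppose the outcome model is linear and the exposure model is a canonical-link regression, such as logistic or homoscedastic normal, each with a constant nonzero slope in the confounder. Then no doubly robust estimator exists, however strong the instruments are. Among smooth positive exposure densities, only canonical ones can conflict with the linear outcome model in this way. For other exposure models we bound the variance of regular estimators from below. With a probit model and propensity scores in $[0.1,0.9]$, the bound exceeds 100 times the error-free variance. Under rank conditions, we construct doubly robust estimators for linear exposure models and, when the error is moderate, for probit models. At conditionally normal laws with a heteroscedastic linear exposure we find the exact efficiency bound. It does not depend on instrument strength.

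## 1. Introduction

Adjusting for a noisy measurement of a confounder leaves residual confounding. Miles, Valeri and Coull (2024), hereafter MVC, remove it without replicates or validation data. Following Lewbel (1997), they use a nonlinear function of the exposure and the error-free covariates as an instrumental variable (IV) for the mismeasured confounder. They then estimate the error variance and carry it to a second regression for mediation analysis. In their example from Bangladesh, the exposure is lead, the outcome is birth length, and the error-prone confounder is protein intake.

The first limitation that MVC note is that the outcome regression must be correctly specified. The usual remedy is double robustness: one adds a model for the exposure and seeks an estimator that is consistent when either model is right. This seems within reach, because Miles, Schwartz and Tchetgen Tchetgen (2018) had already handled confounder error through an exposure model, also without external data. We show that it is impossible for the most common exposure models, and we quantify its cost for others.

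Existing doubly robust corrections take the error distribution as known or estimate it from additional data. See McCaffrey et al. (2013) and Lenis et al. (2017) for confounder error, and Richardson et al. (2024) for exposure error. The closest result without such information is the doubly robust test of Miles et al. (2018). Its two constituent models concern the error-free covariates, and both require the dependence of the exposure on the error-prone confounder to be correctly specified. We allow either regression to be entirely wrong. Robins and Rotnitzky (2001) showed that doubly robust estimators need not exist in general. We know of no earlier impossibility result or efficiency bound for the present problem.

Several of our tools are classical. Moving a normal component between a regressor and its error goes back to Reiersøl (1950). We combine this device with Tweedie's formula (Efron, 2011). The density derivatives that arise also appear in the small-error bias approximations of Battistin and Chesher (2014). Our estimator uses a product of residuals, as in Miles et al. (2018) and in the heteroscedasticity-based methods of Lewbel (2012) and Tchetgen Tchetgen et al. (2021).

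We make four contributions. First, for canonical exposure models we construct two laws, one in each model, with different effects and the same observed data distribution. We also prove a converse. Second, we bound the variance of regular estimators in terms of a single correlation that measures how nearly canonical the exposure is. Third, we construct doubly robust estimators and obtain the exact efficiency bound at conditionally normal laws. Finally, we show that the data cannot always decide between MVC's two ways of transferring the error variance in mediation analysis.

Section 2 gives the lower bounds, Section 3 the estimator, and Section 4 the mediation example. Section 5 is a discussion. Proofs are in Section S1.

## 2. Average treatment effect estimation under either of two models

### 2.1 Setting

Let $Y$ be the outcome, $Z$ a real-valued exposure, $X$ a scalar confounder, and $C$ a vector of error-free covariates that includes an intercept. MVC write $C_1$ and $\mathbf C_2$ for $X$ and $C$. We observe $n$ independent copies of $O=(X^*,C,Z,Y)$. A *law* is a distribution of $(X,X^*,C,Z,Y)$, and its *observed law* is the distribution of $O$.

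**Assumption 1.** $X^*=X+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,C,Z,Y)$ and $\sigma^2\ge0$ is unknown.

**Assumption 2.** $X$, $Z$ and $Y$ have finite variances, and for some function $g$,
$$E(Y\mid X,C,Z)=\psi Z+g(X,C).$$
With $\pi(X,C)\equiv E(Z\mid X,C)$, the residual $\zeta\equiv Z-\pi(X,C)$ satisfies $E(\zeta^2)>0$.

Under consistency, positivity and no unobserved confounding given $(X,C)$, the parameter $\psi$ is the average effect of a unit increase in $Z$. Both assumptions favor the analyst. In particular, Assumption 1 implies each of MVC's error models, so our lower bounds apply to those models as well.

The *outcome model* $\mathcal M_Y$ consists of all laws satisfying Assumptions 1 and 2 for which $g$ lies in a given family of functions of the form $g_1(c)+g_2(c)x$. This is MVC's general outcome model with a constant exposure effect. Their linear model has $g_2\equiv\theta$.

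The *exposure model* $\mathcal M_Z$ consists of all laws satisfying Assumptions 1 and 2 for which the conditional distribution of $Z$ given $(X,C)$ lies in a given family. An estimator is *doubly robust* if it is consistent under either model.

We work near a reference law $P_0\in\mathcal M_Y\cap\mathcal M_Z$, with effect $\psi_0$ and error variance $\sigma_0^2>0$.

**Assumption 3.** Under $P_0$:

(a) $Y=\psi_0Z+g_1(C)+g_2(C)X+\xi$, where $g_2$ is bounded and $\xi\sim N(0,\omega^2)$, $\omega>0$, is independent of $(X,C,Z)$.

(b) $Z$ has a conditional density or mass function $f(z\mid x,c)$ that is positive on a fixed support and continuously differentiable in $x$. The score $s_Z\equiv\partial_x\log f(Z\mid X,C)$ satisfies $E(s_Z\mid X,C)=0$.

(c) $X$ has a conditional density $f(x\mid c)$ that is locally absolutely continuous on $\mathbb R$, with score $s_X\equiv\partial_x\log f(X\mid C)$. The variables $X,C,Z,Y,s_X,s_Z$ have finite fourth moments.

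(d) $E\{g_2(C)s_Z\zeta\}\ne0$.

Part (c) permits both normal and bounded confounders. With constant slopes, part (d) holds in MVC's example if protein intake affects birth length and has a nonzero average effect on lead exposure. Under $P_0$, define
$$b\equiv g_2(C)s_Z,\qquad B\equiv\frac{E(b\zeta)}{E(\zeta^2)},\qquad \rho^2\equiv\frac{\{E(b\zeta)\}^2}{E(b^2)E(\zeta^2)}.$$

We call the exposure *canonical* if $s_Z=\kappa\zeta$ almost surely for a constant $\kappa\neq0$. This holds when $f(z\mid x,c)$ is proportional in $z$ to $\exp(\kappa xz)f_0(z,c)$. Logistic, Poisson log-linear and homoscedastic normal linear regressions with a constant nonzero slope in $X$ are all canonical. A canonical exposure and $g_2\equiv\theta$ give $B=\theta\kappa$ and $\rho^2=1$.

### 2.2 Impossibility for canonical exposure models

**Theorem 1.** *Suppose Assumption 3 holds. For each $\tau\in(0,\sigma_0^2]$ there are laws $P_Y\in\mathcal M_Y$ and $P_Z\in\mathcal M_Z$ with the following properties.*

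*(a) Their effects are $\psi_0$ and $\psi_0-B\tau$, and their error variances are $\sigma_0^2-\tau$ and $\sigma_0^2$, respectively.*

*(b) Under both, $(X^*,C,Z)$ has the same distribution as under $P_0$. Both converge weakly to $P_0$ as $\tau\to0$.*

*(c) The Kullback–Leibler divergence between their observed laws is at most*
$$\frac{(B\tau)^2E(\zeta^2)}{2\omega^2}\cdot\frac{1-\rho^2}{\rho^2}.$$

*Consequently, for each $n$ there is a $\tau$ such that every estimator, under $P_Y$ or under $P_Z$, has absolute error at least $\Delta_n/2$ with probability at least $1/4$, where*
$$\Delta_n\equiv\min\left[\,|B|\sigma_0^2,\ \frac{\omega|\rho|}{\{nE(\zeta^2)(1-\rho^2)\}^{1/2}}\right]$$
*and the second term is infinite if $\rho^2=1$.*

**Corollary 1.** *If in addition $g_2\equiv\theta$ and the exposure is canonical, then $P_Y$ and $P_Z$ have the same observed law, while their effects differ by $\theta\kappa\tau\neq0$. No estimator is consistent under both. A test of $\psi=\psi_0$ that is valid under $P_Y$ has power at most its level under $P_Z$.*

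Weak instruments play no part in this result. MVC's rank condition and first-stage $F$ statistic depend only on the distribution of $(X^*,C,Z)$, which is unchanged. Estimation of the working models plays no part either. Each of the two families may have just one member, so that the analyst is given both regressions and told only that one is correct.

The ambiguity can be as large as the bias one set out to remove. When $\tau=\sigma_0^2$, the law $P_Y$ has no measurement error. Uncorrected least squares then converges to $\psi_0$ under both laws and has bias $\theta\kappa\sigma_0^2$ under $P_Z$. On this pair, no estimator can reduce that worst-case error by more than half.

The next result shows that a conflict between the two models forces the canonical form. It needs no smoothness of the distribution of $X$.

**Theorem 2.** *Let $P\in\mathcal M_Y$ have parameters $(\psi,\sigma^2,g_1,g_2)$. Let $\tilde P$ satisfy Assumptions 1, 2 and 3(b), with parameters $(\tilde\psi,\tilde\sigma^2)$. If the two observed laws coincide and $\tilde\psi\ne\psi$, then $\tilde\sigma^2\ne\sigma^2$ and, almost surely under $\tilde P$,*
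$$g_2(C)\,s_Z=\frac{\tilde\psi-\psi}{\sigma^2-\tilde\sigma^2}\;\zeta ,$$
*where $s_Z$ and $\zeta$ are computed under $\tilde P$. In particular, if $g_2$ is constant, the exposure is canonical under $\tilde P$.*

Thus a smooth exposure model with no canonical member never contradicts the linear outcome model. The union of the two identifies $\psi$ wherever each model that fits the observed law does so separately.

**Remark 1.** The constant effect is essential for this converse. Let $Z$ be binary, with $\pi$ bounded away from 0 and 1, and allow heterogeneous effects in $\mathcal M_Z$. The proof of Theorem 1 then gives two identical observed laws whose average treatment effects differ by $\tau E\{g_2(C)\,\partial_x\operatorname{logit}\pi(X,C)\}$. Whenever this expectation is nonzero, double robustness is impossible, whatever the link.

### 2.3 A variance bound for other exposure models

A *path* is a family $P_t$, $0\le t\le t_0$, that lies in one of the two models and converges weakly to $P_0$ as $t\to0$. We require the observed laws to have bounded fourth moments and to be differentiable in quadratic mean at $t=0$. We also require $\psi$ and $\sigma^2$ to be differentiable there.

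An estimator is *regular* if $\sqrt n\{\hat\psi-\psi(P_{1/\sqrt n})\}$ has the same limit distribution under $P_{1/\sqrt n}$ for every path. Its *asymptotic variance* is the variance of that limit. Regularity is the local form of double robustness: a small misspecification of either model must not shift the estimator.

**Theorem 3.** *Under Assumption 3, no regular estimator exists if $\rho^2=1$. If $\rho^2<1$, every regular estimator has asymptotic variance at least*
$$\frac{\omega^2}{E(\zeta^2)}\cdot\frac1{1-\rho^2}.\tag{1}$$

The first factor is the variance of the usual doubly robust estimator when $X$ is observed (Robins et al., 1992). The second factor does not depend on $\sigma_0^2$, so it persists however small the measurement error is.

**Corollary 2.** *Suppose Assumption 3 holds, $g_2$ is constant, and $Z$ is binary with $\pi=\Phi(\kappa X+\delta^TC)$. If $0.1\le\pi\le0.9$ almost surely, then $(1-\rho^2)^{-1}>100$.*

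Table 1 gives the same calculation for other ranges. Replacing the logistic link by the probit removes the conflict in Corollary 1, but leaves very little information for a doubly robust estimator.

**Table 1.** Lower bounds on the variance inflation for a probit exposure model.

| Range of $\pi$ | $[0.01,0.99]$ | $[0.05,0.95]$ | $[0.1,0.9]$ | $[0.2,0.8]$ |
|---|---|---|---|---|
| $(1-\rho^2)^{-1}$ exceeds | 15 | 42 | 100 | 470 |

## 3. Doubly robust estimation with constructed IVs

Consider the working models
$$g(X,C)=\theta X+\gamma^TC,\qquad \pi(X,C)=F(\kappa X+\delta^TC),$$
where $F$ is the identity or $\Phi$. Choose a bounded scalar function $h(C)$ as the constructed IV, and put $S\equiv(C^T,h(C))^T$. Choose also a bounded function $p(C)\in\mathbb R^2$. Define
$$R_Y\equiv Y-\psi Z-\theta X^*-\gamma^TC,\qquad R_Z\equiv Z-F(\beta X^*+\alpha^TC),$$
and let $\mathbb P_n$ denote the sample mean. The estimator has three steps.

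1. Solve $\mathbb P_n\{(S^T,Z)^TR_Y\}=0$, which gives MVC's estimator. Keep $(\hat\theta,\hat\gamma)$.
2. Solve $\mathbb P_n(SR_Z)=0$ for $(\hat\beta,\hat\alpha)$.
3. With these estimates inserted, solve the following two linear equations for $(\hat\psi,\hat\lambda)$:
$$\mathbb P_n\big[p(C)\{R_ZR_Y-\lambda F'(\beta X^*+\alpha^TC)\}\big]=0.\tag{2}$$

The parameter $\lambda$ stands for $\theta\beta\sigma^2$. Leaving it free means that neither model is trusted to supply the error variance. For the probit link, Step 2 uses the familiar fact that averaging over a normal error rescales the coefficients; see Buzas and Stefanski (1996) for IV estimation in that model.

**Theorem 4.** *Suppose that:*

*(a) Assumptions 1 and 2 hold and all variables have finite fourth moments;*

*(b) at least one working model is correct;*

*(c) the population equations of Steps 1 and 2 have roots with nonsingular derivative matrices, and $J\equiv E[p(C)\,(R_ZZ,\ F'(\beta X^*+\alpha^TC))]$ is nonsingular at these roots;*

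*(d) if $F=\Phi$, Step 2 minimizes $\|\mathbb P_n(SR_Z)\|$ over a compact set in which the population root is unique and interior; if only the exposure model is correct, then also $\kappa^2\sigma^2<1$ and this set contains $(1-\kappa^2\sigma^2)^{-1/2}(\kappa,\delta)$.*

*Then $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with mean zero. For the identity link, Assumption 1 can be weakened to MVC's conditions $E(\varepsilon\mid X,C,Z,Y)=0$ and $E(\varepsilon^2\mid C,Z)=\sigma^2$.*

For the identity link with both models correct, $J$ can be made nonsingular exactly when $E(\zeta^2\mid C)$ is not constant. In MVC's example, this would hold if the residual variance of lead differed between the two clinics. The next theorem shows that, at normal laws, this heteroscedasticity supplies all of the available information.

**Theorem 5.** *Let $\mathcal M_Y$ and $\mathcal M_Z$ be the working models above with the identity link. Under $P_0$, let $C$ be bounded with $E(CC^T)$ nonsingular, and let*
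$$X\mid C\sim N\{m(C),w(C)\},\qquad Z\mid X,C\sim N\{\beta X+\alpha^TC,\ v(C)\},$$
$$Y\mid X,C,Z\sim N(\psi_0Z+\theta X+\gamma^TC,\ \omega^2).$$
*Suppose that $\theta\beta\ne0$, $\omega>0$ and $\sigma_0^2>0$, that $m$ is bounded, and that $w$ and $v$ are bounded away from zero and infinity. Define*
$$\Omega(C)\equiv\{v(C)+\beta^2\sigma_0^2\}(\omega^2+\theta^2\sigma_0^2)+\theta^2\beta^2\sigma_0^4,\qquad I\equiv\min_{a\in\mathbb R}E\left[\frac{\{v(C)-a\}^2}{\Omega(C)}\right].$$

*(a) If $v(C)$ is almost surely constant, no regular estimator exists. Otherwise every regular estimator has asymptotic variance at least $1/I$.*

*(b) If $v(C)$ is not constant and $m(C)$ is not linear in $C$, then the estimator with $h=m$ and $p=(v,1)^T/\Omega$ is regular and has asymptotic variance $1/I$.*

The functions $m$ and $w$ govern the strength of MVC's first- and second-order constructed instruments. Neither appears in $I$. An instrument is used in Steps 1 and 2, but strengthening it cannot lower the bound.

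Theorem 5 also shows that (1) is sharp in the small-error limit. At these laws $s_Z=\beta\zeta/v(C)$, so $\rho^2=1/\{E(v)E(v^{-1})\}$, which can take any value in $(0,1]$. For nonconstant $v$, as $\sigma_0^2\to0$,
$$\frac1I\longrightarrow\frac{\omega^2}{E(v)-1/E(v^{-1})}=\frac{\omega^2}{E(\zeta^2)(1-\rho^2)}.$$
Hence no larger function of $\rho^2$ can replace $(1-\rho^2)^{-1}$ in Theorem 3.

## 4. Mediation analysis with an error-prone exposure

Now let the error-prone variable be an exposure $A$, and let $Z$ be a mediator. Under Assumption 2 and the usual identifying assumptions for mediation, the natural indirect effect is
$$\mathrm{NIE}(a',a'')=\psi\,E\{\pi(a',C)-\pi(a'',C)\}.$$
MVC propose estimating $\sigma^2$ from either the outcome model or the mediator model and using it to correct the other. The following example shows that the data may be unable to guide this choice.

Let $m=m(C)$ be any bounded function that is not linear in $C$. In Table 2, all normal terms are independent of each other and of $C$.

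**Table 2.** Two mechanisms with the same observed law.

| | Linear outcome model correct | Linear mediator model correct |
|---|---|---|
| $A$ | $m+N(0,1)$ | $m+N(0,2)$ |
| $A^*$ | $A+N(0,2)$ | $A+N(0,1)$ |
| $Z$ | $2A-m+N(0,2)$ | $A+N(0,4)$ |
| $Y$ | $4A+N(0,1)$ | $Z+A+2m+N(0,5)$ |
| NIE per unit of $A$ | $0$ | $1$ |
| Proportion mediated | $0$ | $1/2$ |

Under both mechanisms,
$$\begin{pmatrix}A^*\\Z\\Y\end{pmatrix}\Bigg|\;C\ \sim\ N\left\{\begin{pmatrix}m\\m\\4m\end{pmatrix},\begin{pmatrix}3&2&4\\2&6&8\\4&8&17\end{pmatrix}\right\}.$$
Here $E(A^*\mid C)=m$ and $E(A^*\mid Z,C)=Z/3+2m/3$. Both constructed IVs therefore become arbitrarily strong as $m$ is scaled up.

Starting from the outcome model, MVC's procedure converges to $\sigma^2=2$ and an indirect effect of 0. Starting from the mediator model, it converges to $\sigma^2=1$ and an indirect effect of 1. No valid specification test of either model can reject more often than its level, because the observed law belongs to both.

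## 5. Discussion

Each working model can identify the error variance through a constructed IV. With a linear outcome model and a canonical exposure, a change in that variance can exactly mimic a constant treatment effect. The two models may then disagree although both fit perfectly. Departures from the canonical form can restore double robustness, at a variance cost of at least $(1-\rho^2)^{-1}$.

When $\rho^2$ is near one, two options remain. The union of two singly robust confidence intervals is valid whenever either interval is. Alternatively, one can fix $\sigma^2$ at trial values, set $\lambda=\hat\theta\hat\beta\sigma^2$, and solve (2) with $p\equiv1$. This gives a doubly robust sensitivity analysis.

The results have limits. They concern one error-prone variable, and Theorem 2 uses normality of the error. The ambiguous laws are those at which both models fit; at other laws, a specification test may rule one out. Theorems 3 and 5 concern regular estimators, whereas Theorem 1 covers all estimators with a weaker constant. The optimal weights in Theorem 5 are tuned to the reference law. We have shown that (1) is sharp for normal exposures as the error vanishes, and we do not claim that it is attained for the probit link.

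## S1. Proofs

### Proof of Theorem 1, Corollary 1 and Remark 1

Start with variables distributed as $P_0$. Write $\varepsilon=\eta+\varepsilon'$, where $\eta\sim N(0,\tau)$ and $\varepsilon'\sim N(0,\sigma_0^2-\tau)$ are independent of each other and of $(X,C,Z,\xi)$. For $D\in\mathbb R$, define
$$X'=X+\eta,\qquad Y'=Y-\tau g_2(C)(s_X+s_Z),\qquad Y''=Y-\tau\{g_2(C)s_X+D\zeta\}.\tag{S1}$$
The scores and $\zeta$ are evaluated at the original $(X,C,Z)$. Let $P_Y(\tau)$ be the law of $(X',X^*,C,Z,Y')$, and let $P_Z(\tau,D)$ be the law of $(X,X^*,C,Z,Y'')$.

*The law $P_Z(\tau,D)$.* The distribution of $(X,X^*,C,Z)$ is that of $P_0$, and $\varepsilon$ is independent of $(X,C,Z,Y'')$. Moreover,
$$E(Y''\mid X,C,Z)=(\psi_0-\tau D)Z+\{g_1+g_2X-\tau g_2s_X+\tau D\pi\},$$
and the term in braces depends only on $(X,C)$. This law therefore lies in $\mathcal M_Z$ and has effect $\psi_0-\tau D$.

*The law $P_Y(\tau)$.* We have $X^*=X'+\varepsilon'$ with $\varepsilon'$ independent of $(X',C,Z,Y')$, so Assumption 1 holds with variance $\sigma_0^2-\tau$. Also $E\operatorname{Var}(Z\mid X',C)\ge E\operatorname{Var}(Z\mid X,\eta,C)=E(\zeta^2)>0$.

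Let $\varphi$ be smooth with compact support. Integration by parts in $\eta$ gives
$$E\{\eta\,\varphi(X')\mid C,Z\}=\tau E\{\varphi'(X')\mid C,Z\}.$$
By Bayes' formula, $f(x\mid c,z)$ is locally absolutely continuous, with derivative $(s_X+s_Z)f(x\mid c,z)$ almost everywhere. Integration by parts in $x$, with $\eta$ fixed, gives
$$E\{(s_X+s_Z)\varphi(X')\mid C,Z\}=-E\{\varphi'(X')\mid C,Z\}.$$
Since $\varphi$ is arbitrary, $E\{\eta+\tau(s_X+s_Z)\mid X',C,Z\}=0$. Now
$$Y'=\psi_0Z+g_1+g_2X'-g_2\{\eta+\tau(s_X+s_Z)\}+\xi,$$
so $E(Y'\mid X',C,Z)=\psi_0Z+g_1+g_2X'$. Hence $P_Y(\tau)\in\mathcal M_Y$, with effect $\psi_0$.

*Comparison.* Take $P_Y=P_Y(\tau)$ and $P_Z=P_Z(\tau,B)$. Parts (a) and (b) follow from the above and (S1). Given $(X,X^*,C,Z)$, the variables $Y'$ and $Y''$ are normal with variance $\omega^2$, and their means differ by $\tau(b-B\zeta)$. Marginalizing over $X$ cannot increase divergence, so the divergence between the observed laws is at most
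$$\frac{\tau^2E\{(b-B\zeta)^2\}}{2\omega^2}.$$
Part (c) follows because $E\{(b-B\zeta)^2\}=E(b^2)(1-\rho^2)$ and $E(b^2)=B^2E(\zeta^2)/\rho^2$.

Choose $\tau=\Delta_n/|B|\le\sigma_0^2$. The divergence for $n$ observations is then at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The events $\{|\hat\psi-\psi(P_Y)|<\Delta_n/2\}$ and $\{|\hat\psi-\psi(P_Z)|<\Delta_n/2\}$ are disjoint. Their probabilities, under $P_Y$ and $P_Z$ respectively, therefore sum to at most $3/2$, and one of them is at most $3/4$. This proves Theorem 1. Corollary 1 is the case $\rho^2=1$.

For Remark 1, use the law of $(X,X^*,C,Z,Y')$ in place of $P_Z$. It has the reference exposure distribution and the same observed law as $P_Y$. For binary $Z$, we have $s_Z|_{Z=1}-s_Z|_{Z=0}=\partial_x\operatorname{logit}\pi$. Its conditional treatment effect is therefore $\psi_0-\tau g_2\,\partial_x\operatorname{logit}\pi$. ∎

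### Proof of Theorem 2

Put $d=\sigma^2-\tilde\sigma^2$ and $R=Y-\psi Z-g_1(C)-g_2(C)X^*$, which is a function of $O$. Condition on $(Z,C)=(z,c)$ outside a null set. Let $\mu$ be the conditional distribution of $X$ under $\tilde P$, and set
$$a(x)=(\tilde\psi-\psi)z+\tilde g(x,c)-g_1(c)-g_2(c)x.$$
This function is $\mu$-integrable by Assumption 2.

A normal error of variance $\sigma^2$ satisfies $E(\varepsilon e^{it\varepsilon})=it\sigma^2E(e^{it\varepsilon})$. Computing the same observed moment under the two laws gives
$$E(Re^{itX^*})=-it\,g_2\sigma^2E(e^{itX^*})$$
and
$$E(Re^{itX^*})=e^{-\tilde\sigma^2t^2/2}\int a(x)e^{itx}\,d\mu-it\,g_2\tilde\sigma^2E(e^{itX^*}).$$
Since $E(e^{itX^*})=e^{-\tilde\sigma^2t^2/2}\int e^{itx}d\mu$, it follows that
$$\int a(x)e^{itx}\,d\mu=-it\,g_2d\int e^{itx}\,d\mu\qquad\text{for all }t.$$
By uniqueness of Fourier transforms,
$$a\mu=g_2(c)\,d\,\mu',\tag{S2}$$
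where $\mu'$ is the distributional derivative. We claim that
$$(\tilde\psi-\psi)\zeta=d\,g_2(C)s_Z\quad\text{almost surely under }\tilde P.\tag{S3}$$

Suppose first that $g_2(c)d=0$. Then $a(X)=0$ almost surely. Since $\tilde\psi\ne\psi$, the exposure is a function of $X$ given $C=c$. Both sides of (S3) vanish.

Suppose next that $g_2(c)d\ne0$. By (S2), $\mu'$ is a finite signed measure, so $\mu$ has a Lebesgue density. Then (S2) shows that $\mu'$ is an integrable function, so this density $f(x\mid c,z)$ has an absolutely continuous version. By Bayes' formula and Assumption 3(b),
$$f(x\mid c)=\frac{f(x\mid c,z)f(z\mid c)}{f(z\mid x,c)}$$
is a locally absolutely continuous density of $X$ given $C=c$. It does not depend on $z$, because a continuous density is unique. Let $s_X$ be its score.

Equation (S2) now reads $a=g_2d(s_X+s_Z)$ almost surely. Therefore $(\tilde\psi-\psi)Z-d\,g_2s_Z$ is a function of $X$ given $C=c$. Subtracting its conditional mean given $(X,C)$ proves (S3).

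Finally, (S3) and $E(\zeta^2)>0$ imply $d\ne0$. ∎

### A two-path information inequality

The following lemma is a version of the variance bound in van der Vaart (1998, Theorem 25.20). We include the proof because $\psi$ need not be a function of the observed law here.

**Lemma S1.** *Let two paths have observed scores $\dot\ell_1,\dot\ell_2$, and let the derivatives of $\psi$ along them be $d_1\ne d_2$. If $\dot\ell_1=\dot\ell_2$ almost surely, no regular estimator exists. Otherwise every regular estimator has asymptotic variance at least $(d_1-d_2)^2/E\{(\dot\ell_1-\dot\ell_2)^2\}$.*

*Proof.* Let $\hat\psi$ be regular with limit distribution $L$. By tightness, along a subsequence,
$$\sqrt n\,(\hat\psi-\psi_0,\ \mathbb P_n\dot\ell_1,\ \mathbb P_n\dot\ell_2)\rightsquigarrow(T,G_1,G_2)$$
under $P_0$. Here $T\sim L$, and $(G_1,G_2)$ is centered normal with the covariance of the scores.

Fix $u>0$ and apply Le Cam's third lemma to the $j$th path at $t=u/\sqrt n$ (van der Vaart, 1998, Theorem 6.6 and Lemma 25.14). By regularity, $T-ud_j$ has distribution $L$ under the measure with density
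$$M_j(u)=\exp\{uG_j-u^2E(\dot\ell_j^2)/2\}.$$
If the scores coincide, then $M_1=M_2$. The distribution $L$ would then be invariant under a nonzero shift, which is impossible.

Otherwise we may assume $E(T^2)<\infty$. We have $E\{TM_j(u)\}=E(T)+ud_j$. Since $\{M_j(u)-1\}/u\to G_j$ in $L^2$ as $u\downarrow0$, this gives $\operatorname{Cov}(T,G_j)=d_j$. The Cauchy–Schwarz inequality applied to $T$ and $G_1-G_2$ completes the proof. ∎

### Proof of Theorem 3

Use the families $P_Y(t)$ and $P_Z(t,D)$ from (S1), with $D=E(b^2)/E(b\zeta)$. Their observed laws are obtained by deleting $X$ from $(X,X^*,C,Z,Y')$ and $(X,X^*,C,Z,Y'')$. These two vectors follow conditional normal shift families with square-integrable shifts. The families are differentiable in quadratic mean, with scores
$$-(g_2s_X+b)\xi/\omega^2\qquad\text{and}\qquad-(g_2s_X+D\zeta)\xi/\omega^2.$$

A fixed measurable map preserves differentiability in quadratic mean and replaces the score by its conditional expectation (Bickel et al., 1993, Proposition A.5.5). Fourth moments stay bounded by Assumption 3(c). Both families are therefore paths. Their derivatives satisfy $d_1-d_2=D$, and Jensen's inequality gives
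$$E\{(\dot\ell_1-\dot\ell_2)^2\}\le\frac{E\{(b-D\zeta)^2\}}{\omega^2}=\frac{D^2E(\zeta^2)(1-\rho^2)}{\omega^2}.$$
Both conclusions follow from Lemma S1. ∎

### Proof of Corollary 2 and Table 1

Let $\phi$ be the standard normal density and $U=\kappa X+\delta^TC$. Then $s_Z=\kappa\zeta k(U)$, where
$$k(u)=\frac{\phi(u)}{\Phi(u)\{1-\Phi(u)\}}=H(u)+H(-u),\qquad H=\frac{\phi}{1-\Phi}.$$
The normal hazard $H$ is convex (Sampford, 1953), so $k$ is even and convex. If $q\le\pi\le1-q$, then $k(U)$ lies between $k_0=k(0)$ and $k_1=k\{\Phi^{-1}(q)\}$.

Let $\mu_1$ and $\mu_2$ be the first two moments of $k(U)$ under the weight $\zeta^2/E(\zeta^2)$. Then $\rho^2=\mu_1^2/\mu_2$. From $(k-k_0)(k_1-k)\ge0$ we obtain
$$\mu_2\le(k_0+k_1)\mu_1-k_0k_1\le\frac{(k_0+k_1)^2}{4k_0k_1}\,\mu_1^2.$$
It follows that
$$\frac1{1-\rho^2}\ge\left(\frac{k_1+k_0}{k_1-k_0}\right)^2.$$
We have $k_0=4\phi(0)>1.5957$. For $q=0.01,\ 0.05,\ 0.1,\ 0.2$, the value $k_1$ is less than $2.693,\ 2.172,\ 1.950,\ 1.750$, respectively. Substitution gives the stated bounds. ∎

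### Proof of Theorem 4

Let $(\bar\theta,\bar\gamma)$ and $(\bar\beta,\bar\alpha)$ come from the population roots of Steps 1 and 2. Evaluate $R_Y$ and $R_Z$ at these values and at the true $\psi$. Put $\bar g=\bar\theta X+\bar\gamma^TC$ and $r=Y-\psi Z-\bar g$, so that $R_Y=r-\bar\theta\varepsilon$.

If the outcome model is correct, its coefficients solve the linear population equations of Step 1. Hence $\bar g=g$.

If only the exposure model is correct, we claim that $E(R_Z\mid X,C)=0$. For the identity link, this equation holds at $(\beta,\alpha)=(\kappa,\delta)$. For the probit link, put $c_0=(1-\kappa^2\sigma^2)^{-1/2}$. Then
$$E\,\Phi\{c_0(u+\kappa\varepsilon)\}=\Phi\{c_0u/(1+c_0^2\kappa^2\sigma^2)^{1/2}\}=\Phi(u),$$
so the equation holds at $(\beta,\alpha)=c_0(\kappa,\delta)$. In each case this point solves Step 2 in the population, and by uniqueness it equals $(\bar\beta,\bar\alpha)$.

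Assumptions 1 and 2 give $E(r\mid X,C,Z,\varepsilon)=g-\bar g$. Integration by parts in $\varepsilon$ gives
$$E(\varepsilon R_Z\mid X,C)=-\bar\beta\sigma^2E\{F'(\bar\beta X^*+\bar\alpha^TC)\mid X,C\}.$$
With $\bar\lambda=\bar\theta\bar\beta\sigma^2$, we therefore have
$$E\{R_ZR_Y-\bar\lambda F'(\bar\beta X^*+\bar\alpha^TC)\mid C\}=E\{E(R_Z\mid X,C)\,(g-\bar g)\mid C\}.\tag{S4}$$
The right side vanishes under either model.

For the identity link, (S4) also holds under MVC's weaker conditions. To see this, write $R_Z=(Z-\bar\beta X-\bar\alpha^TC)-\bar\beta\varepsilon$ and expand $R_ZR_Y$. The terms linear in $\varepsilon$ have conditional mean zero, and the quadratic term has conditional mean $\bar\lambda$.

Since $J$ is nonsingular, $(\psi,\bar\lambda)$ is the unique population root of (2). Steps 1 and 2 are consistent for their roots, by linearity or by condition (d) and the uniform law of large numbers. The coefficients of the linear system (2) then converge, so Step 3 is consistent.

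The stacked estimating function is square-integrable and continuously differentiable. Its derivative is locally dominated by an integrable function, because $F'$ and $F''$ are bounded. Its expected derivative is block triangular with nonsingular diagonal blocks. Asymptotic normality follows from Newey and McFadden (1994, Theorem 3.4). ∎

### Proof of Theorem 5

*Part (a).* Fix $C=c$. The conditional distribution of $(X^*,Z,Y)$ is trivariate normal. It is determined by $\sigma^2$, $\psi$ and eight further parameters:

- the mean and variance of $X$;
- the intercept, slope and residual variance of the regression of $Z$ on $X$;
- the intercept and slope of $g(\cdot,c)$, and the residual variance of $Y$.

For fixed $\sigma^2$, the nine remaining parameters are a smooth reparametrization of the observed mean and covariance. The inverse map subtracts $\sigma^2$ from $\operatorname{Var}(X^*\mid C)$ and computes successive regressions, so it is also smooth. The nine scores therefore form a basis of the nine-dimensional space $\mathcal Q$ of conditionally centered polynomials of degree at most two in $(X^*,Z,Y)$. Denote them by $T_\psi,T_1,\dots,T_8$. The score $T_\sigma$ for $\sigma^2$ also lies in $\mathcal Q$.

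Let $W=R_ZR_Y-\theta\beta\sigma_0^2$, with all coefficients held at their values under $P_0$. Under $P_0$ we have $R_Z=\zeta-\beta\varepsilon$ and $R_Y=\xi-\theta\varepsilon$. Thus $W\in\mathcal Q$ and $E(W^2\mid C)=\Omega$.

Write $\pi_0$ and $g_0$ for the regressions under $P_0$. If only the eight parameters change, the conditional mean of $W$ becomes $E\{(\pi-\pi_0)(g-g_0)\mid C\}$. This is of second order in the change. Hence $T_1,\dots,T_8$ are orthogonal to $W$. By dimension, they span its orthogonal complement in $\mathcal Q$.

Differentiating the conditional mean of $W$ in $\psi$ and in $\sigma^2$ gives
$$E(WT_\psi\mid C)=E(R_ZZ\mid C)=v(C),\qquad E(WT_\sigma\mid C)=\theta\beta.$$
For any $a\in\mathbb R$, we can therefore write
$$T_\psi-\frac a{\theta\beta}T_\sigma=\frac{v(C)-a}{\Omega(C)}\,W+\sum_{j=1}^8u_j(C)T_j.$$
The coefficients $u_j$ are continuous functions of the conditional parameters, which range over a compact set of nondegenerate values. So the $u_j(C)$ are measurable and bounded.

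We now define two paths, keeping the distribution of $C$ fixed.

- The first moves $\psi$ by $t$ and $\sigma^2$ by $-ta/(\theta\beta)$. It moves each of the six parameters not belonging to $g$ by $-tu_j(C)$. The function $g$ is unchanged, so this path lies in $\mathcal M_Y$.
- The second moves only the two parameters of $g$, by $+tu_j(C)$. The exposure distribution is unchanged, so this path lies in $\mathcal M_Z$.

Boundedness ensures that, for small $t$, both are valid conditional normal families, differentiable in quadratic mean and with bounded fourth moments. They satisfy
$$d_1-d_2=1,\qquad \dot\ell_1-\dot\ell_2=\frac{v(C)-a}{\Omega(C)}\,W.$$
The second moment of this difference is $E[\{v(C)-a\}^2/\Omega(C)]$. Choose the minimizing $a$ and apply Lemma S1.

*Part (b).* We first check the rank conditions. With $h=m$, the coefficient matrix of Step 2 is the Gram matrix of $(C^T,m(C))$, which is nonsingular. In the matrix of Step 1, a column operation replaces the regressor $Z$ by $R_Z$. That column becomes $(0^T,E\{v(C)\})^T$, so this matrix is also nonsingular. Finally,
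$$J=E\{(v,1)^T(v,1)/\Omega\}$$
is nonsingular because $v$ is not constant.

The derivatives of $E(pR_ZR_Y)$ in $\gamma$ and $\alpha$ vanish. Its derivatives in $\theta$ and $\beta$ are $\beta\sigma_0^2E(p)$ and $\theta\sigma_0^2E(p)$. Both are multiples of the second column of $J$. To first order, Steps 1 and 2 therefore affect $\hat\lambda$ and not $\hat\psi$.

The influence function of $\hat\psi$ is thus the first coordinate of $J^{-1}pW$. Since $E(pp^TW^2)=J$, its variance is $(J^{-1})_{11}=1/I$.

It remains to check regularity. The estimator is a function $\Psi$ of finitely many sample means $\mathbb P_nf$, each with $|f|\le K(1+\|O\|^2)$, and $\Psi$ is smooth near their values under $P_0$. Consider a path with observed densities $q_t$ and score $\dot\ell$. Then
$$\frac{E_tf-E_0f}{t}=\int f\,(\sqrt{q_t}+\sqrt{q_0})\,\frac{\sqrt{q_t}-\sqrt{q_0}}t\longrightarrow E(f\dot\ell),$$
because $f\sqrt{q_t}$ is bounded in $L^2$ and converges weakly to $f\sqrt{q_0}$.

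By Le Cam's third lemma, the sample means, centered at their expectations under $P_{1/\sqrt n}$ and scaled by $\sqrt n$, have the same normal limit along every path. For small $t$ the rank conditions persist, and (S4) shows that $\Psi$ maps the expectations under $P_t$ to $\psi(P_t)$. The delta method now gives regularity. ∎
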